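# SEVEN PRINCIPLES THAT FORCE A RÉNYI SPECTRUM OF PROBABILISTIC MERGING OPERATORS

Claude

*Autonomous unpublished manuscript*

We classify the operators that merge compact convex sets of positive discrete probability functions into one such set, for any finite numbers of experts and atoms, and that obey seven principles: renaming, consistency, agreement with strong disagreement, continuity, splitting of atoms, relativisation, and reasoning by cases. The principles mention no divergence, ordering or optimisation. We prove that they hold exactly for the operators that minimise a sum of α–divergences, where α is an arbitrary real number. Adding unanimity leaves only the linear entropy operator, which is based on the Kullback–Leibler divergence. Adding locality leaves only the social entropy operator. This is a counterpart, for merging operators, of the Paris–Vencovská characterisation of maximum entropy.

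**Keywords:** probabilistic merging, social entropy operator, Kullback–Leibler divergence, Rényi entropy, axiomatic characterisation

**Classification:** 68T37, 94A17, 91B14

## 1. INTRODUCTION

When the knowledge of one expert confines a probability function to a convex set, there is a principled way of choosing from that set: Paris and Vencovská [16] proved that a short list of rational requirements forces maximum entropy. For several experts who contradict each other, we have a supply of candidate methods and lists of properties that each of them enjoys [1, 4, 20]. In this paper we prove a converse, which derives the methods from the properties.

Let $\mathbb D^J$, $J\ge1$, be the set of tuples $\mathbf v=(v_1,\dots,v_J)$ with positive entries summing to one. The indices are called *atoms*. A *knowledge set* is a nonempty compact convex subset of $\mathbb D^J$; these are the sets merged in [3]. A *profile* $P=(W_1,\dots,W_n)$ is a nonempty finite multiset of knowledge sets in the same $\mathbb D^J$, and $(P,Q)$ is the multiset union of two profiles. We write $\mathbf w$ for $\{\mathbf w\}$ and call a profile of singletons *precise*. A *merging operator* $\Delta$ assigns a knowledge set $\Delta(P)\subseteq\mathbb D^J$ to every profile, for all $n$ and $J$.

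The usual way to obtain an operator is to choose a divergence $D$ and let $\Theta^D(P)$ consist of those $\mathbf v$ that occur in a minimiser of

$$\sum_{i=1}^n D(\mathbf w^{(i)}\|\mathbf v),\qquad \mathbf w^{(i)}\in W_i,\quad \mathbf v\in\mathbb D^J .$$

The Kullback–Leibler divergence $\mathrm{KL}(\mathbf w\|\mathbf v)=\sum_j w_j\log(w_j/v_j)$ gives the *linear entropy operator* $\Theta^{\mathrm{KL}}$. The same divergence with its arguments exchanged gives the *social entropy operator* [4], the first stage of Wilmers's social entropy process [20]. Adamčík and Wilmers [5] observed that the known properties of that process are unlikely to characterise it. The operator $\Theta^{\mathrm{KL}}$ has been supported by a counting argument in a particular model of heterogeneous studies [2].

Adamčík [3] studied the spectrum of operators $\Theta^{D_r}$, $1<r\le2$, where

$$D_r(\mathbf w\|\mathbf v)=\sum_j\big[w_j^r-v_j^r-r(w_j-v_j)v_j^{r-1}\big].$$

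He showed that their limit points as $r\searrow1$ lie in $\Theta^{\mathrm{KL}}$, and asked for a similar spectrum related to the social entropy operator. We ask which spectrum the principles of merging produce when no divergence is given in advance.

Two constructions are needed. A *splitting* replaces one coordinate $w_j$ by the pair $tw_j,(1-t)w_j$, with fixed $t\in(0,1)$; compositions of such maps are also called splittings. For $c\in(0,1)$ we put $\mathbf a\oplus_c\mathbf b=(c\,\mathbf a,(1-c)\mathbf b)$. This function gives an event probability $c$, and has conditionals $\mathbf a$ on the event and $\mathbf b$ on its complement. We abbreviate $\oplus_{1/2}$ to $\oplus$. Both constructions are applied to sets elementwise.

**(P1) Renaming.** $\Delta(\sigma P)=\sigma\Delta(P)$ for every permutation $\sigma$ of the atoms.

**(P2) Consistency.** If $\bigcap_iW_i\ne\emptyset$, then $\Delta(W_1,\dots,W_n)=\bigcap_iW_i$.

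**(P3) Agreement and strong disagreement.** If $\Delta(P)\cap\Delta(Q)\neq\emptyset$, then $\Delta(P,Q)=\Delta(P)\cap\Delta(Q)$. Otherwise $\Delta(P,Q)\cap\Delta(P)=\emptyset$.

**(P4) Continuity.** If profiles $P_k$ converge to a profile $P$, set by set in the Hausdorff metric, and $\mathbf v^{(k)}\in\Delta(P_k)$ converge to $\mathbf v$ in $\mathbb R^J$, then $\mathbf v\in\Delta(P)$.

**(P5) Splitting.** $\Delta(SP)=S\Delta(P)$ for every splitting $S$.

**(P6) Relativisation.** For every $c\in(0,1)$, the set of pairs $(\mathbf a,\mathbf b)$ such that
$$\mathbf a\oplus_t\mathbf b\in\Delta(V_1\oplus_cW_1,\dots,V_n\oplus_cW_n)\quad\text{for some }t$$
equals $\Delta(V_1,\dots,V_n)\times\Delta(W_1,\dots,W_n)$.

**(P7) Reasoning by cases.** If $V$, $W$ and $V\cup W$ are knowledge sets, then $\Delta(V\cup W,P)\subseteq\Delta(V,P)\cup\Delta(W,P)$.

Principles (P1)–(P3) come from [4], which builds on the logic of propositional merging [13]; agreement is also the consistency condition of Young [21]. Principles (P4) and (P6) adapt principles of [16]. The latter says that when the experts agree on the probability of an event, the two conditional problems are solved separately. Principle (P5) says that dividing an atom in an undisputed proportion changes nothing else. Principle (P7) is a form of the 'Or' rule [14]: a conclusion that holds whether an expert reports $V$ or $W$ also holds when the expert reports '$V$ or $W$'.

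We shall also consider two optional principles. The second is a version of Wilmers's locality principle [20].

**(U) Unanimity.** $\Delta(W_1,\dots,W_n)$ lies in the convex hull of $\bigcup_iW_i$.

**(L) Locality.** The conclusion of (P6) holds also when each expert has their own $c_i$ in place of $c$.

For real $\alpha\neq0,1$, the α–divergence is

$$A_\alpha(\mathbf w\|\mathbf v)=\frac1{\alpha(\alpha-1)}\Big(\sum_jw_j^\alpha v_j^{1-\alpha}-1\Big).$$

Its limiting cases are $A_1(\mathbf w\|\mathbf v)=\mathrm{KL}(\mathbf w\|\mathbf v)$ and $A_0(\mathbf w\|\mathbf v)=\mathrm{KL}(\mathbf v\|\mathbf w)$. For $\alpha>0$ it is an increasing function of the Rényi divergence of order $\alpha$ [18].

**Theorem 1.1.** A merging operator $\Delta$, defined on all profiles of knowledge sets, satisfies (P1)–(P7) if and only if $\Delta=\Theta^{A_\alpha}$ for some $\alpha\in\mathbb R$. The number $\alpha$ is unique. Moreover:

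1. The linear entropy operator ($\alpha=1$) is the only merging operator satisfying (P1)–(P7) and (U).
2. The social entropy operator ($\alpha=0$) is the only merging operator satisfying (P1)–(P7) and (L).

Thus the two entropy operators lie on one spectrum, and the seven principles permit nothing outside it. This spectrum has the limiting property proved in [3] at every $\alpha$, in particular at the social entropy operator (Lemma 3.1). The theorem extends to weighted experts, as we explain at the end of Section 4.

The closest earlier results concern a single expert or precise experts. For a single constraint set and a reference measure, Csiszár [7] derived divergence minimisation from axioms, and Trésor, van de Laar and de Vries [19] obtained the $f$–, α– and Kullback–Leibler divergences from invariances of a preorder. For precise experts, linear and geometric pooling have classical characterisations [9, 11], and normalised power means are known to minimise sums of α–divergences [6, 11]. Pettigrew [17] related pooling rules to divergences within a given class of Bregman divergences.

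In our setting there is neither a reference measure nor a preorder. We must construct a pooling rule and a projection rule from the operator, and then show that they come from the same divergence. The last step turns out to follow from the convexity of the merged set.

The theorem concerns positive probabilities and set–valued merging. It does not address zero probabilities, or the later choice of one point from $\Delta(P)$, which the social entropy process makes by maximum entropy. We give three examples before turning to the proof.

## 2. EXAMPLES

For a tuple $x$ of $n$ positive numbers, let $m_\alpha(x)=(\frac1n\sum_i x_i^\alpha)^{1/\alpha}$, and let $m_0$ be the geometric mean.

**Example 2.1.** Following [3, Example 2.2], let $W_1=\{(\frac36,\frac16,\frac26)\}$ and $W_2=\{(\frac46-x,\frac16+x,\frac16):0\le x\le\frac16\}$. By Jensen's inequality, uniting the first two atoms cannot increase $A_\alpha$, and equality holds exactly when both arguments divide these atoms in the same ratio. Hence the optimal functions all divide them as $3:1$. By formula (2) below, the merged set is the single point proportional to

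$$\Big(\tfrac34m_\alpha(\tfrac23,\tfrac56),\ \tfrac14m_\alpha(\tfrac23,\tfrac56),\ m_\alpha(\tfrac13,\tfrac16)\Big).$$

To four decimal places, this is $(0.5625,0.1875,0.25)$ for $\alpha=1$, $(0.5661,0.1887,0.2452)$ for $\alpha=\frac12$, and $(0.5698,0.1899,0.2403)$ for $\alpha=0$.

The next two examples show that neither (P5) nor (P7) can be omitted. They are not used in the proof.

**Example 2.2.** The divergence $D_r$, $1<r\le2$, is smooth and jointly convex, and $\Theta^{D_r}$ merges precise profiles by the arithmetic mean [3]. Also,
$$D_r(\mathbf a\oplus_c\mathbf b\|\mathbf a'\oplus_c\mathbf b')=c^rD_r(\mathbf a\|\mathbf a')+(1-c)^rD_r(\mathbf b\|\mathbf b').$$
The proof of Lemma 3.1 therefore gives all seven principles except (P5), and (U) clearly holds.

If $\Theta^{D_r}$ agreed with $\Theta^{\mathrm{KL}}$ in Example 2.1, then $\mathbf w=(\frac58,\frac5{24},\frac16)$ and $\mathbf v=(\frac9{16},\frac3{16},\frac14)$ would satisfy the first–order condition $w_1^{r-1}-v_1^{r-1}=w_2^{r-1}-v_2^{r-1}$. But the left side is $3^{r-1}$ times the nonzero right side. So (P5) fails, and it is the only one of the seven principles that separates the spectrum of [3] from $\Theta^{\mathrm{KL}}$.

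**Example 2.3.** Let $\Delta(P)$ consist of those $\mathbf v$ that occur in a minimiser of

$$\sum_i\Big[\mathrm{KL}(\mathbf w^{(i)}+\mathbf a^{(i)}-\mathbf b^{(i)}\|\mathbf v)+\mathrm{KL}(\mathbf a^{(i)}\|\mathbf b^{(i)})\Big],$$

where $\mathbf w^{(i)},\mathbf a^{(i)},\mathbf b^{(i)}\in W_i$ and $\mathbf w^{(i)}+\mathbf a^{(i)}-\mathbf b^{(i)}\ge\frac12\mathbf w^{(i)}$ in every coordinate. This smooth convex problem is invariant under splittings and decomposes over $\oplus_c$. Its feasible set varies continuously with $P$, since triples with $\mathbf a^{(i)}=\mathbf b^{(i)}$ satisfy the inequality strictly. As in Lemma 3.1, (P1)–(P6) hold.

Precise profiles are merged by the arithmetic mean, so (P7) would force $\Delta=\Theta^{\mathrm{KL}}$. Take $W_1=\{\mathbf w\in\mathbb D^2:\frac14\le w_1\le\frac12\}$ and $W_2=\{(\frac34,\frac14)\}$. Agreement with $\Theta^{\mathrm{KL}}$ would require $\mathbf w^{(1)}+\mathbf a^{(1)}-\mathbf b^{(1)}=(\frac12,\frac12)$ at the optimum. However, choosing $\mathbf w^{(1)}=\mathbf a^{(1)}=(\frac12,\frac12)$ and $\mathbf b^{(1)}=(\frac12-\epsilon,\frac12+\epsilon)$ gains an amount of order $\epsilon$ at a cost of order $\epsilon^2$. So (P7) fails.

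## 3. AUXILIARY RESULTS

We regard a precise profile as a matrix $X$ with rows $\mathbf w^{(i)}$ and columns $x_1,\dots,x_J$. The columns sum to $\mathbf 1=(1,\dots,1)$, and $X\oplus_cY$ is formed row by row.

Given $\alpha$, let $\psi(x)=(x^\alpha-1)/\alpha$, with $\psi=\log$ for $\alpha=0$. Let $F_{\mathbf v}(\mathbf w)$ be the class of the vector $(\psi(w_j/v_j))_j$ in $\mathbb R^J/\mathbb R\mathbf 1$. Define $f_\alpha$ by $f_\alpha''(x)=x^{\alpha-2}$ and $f_\alpha(1)=f_\alpha'(1)=0$, so that $A_\alpha(\mathbf w\|\mathbf v)=\sum_jv_jf_\alpha(w_j/v_j)$.

We begin with the easier half of the theorem. Condition (1) below is the analogue of the fixed–point description of $\Theta^D$ in [1].

**Lemma 3.1.** For every $\alpha$, $\Theta^{A_\alpha}$ is a merging operator satisfying (P1)–(P7). Property (P4) remains true if the parameter also varies along a sequence $\alpha_k\to\alpha$. If $\pi^\alpha_{\mathbf v}W$ denotes the minimiser of $A_\alpha(\cdot\|\mathbf v)$ on $W$, then

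$$\mathbf v\in\Theta^{A_\alpha}(W_1,\dots,W_n)\iff\sum_iF_{\mathbf v}(\pi^\alpha_{\mathbf v}W_i)=0.\tag{1}$$

*Proof.* The function $A_\alpha$ is smooth, jointly convex and strictly convex in $\mathbf w$, with $\partial A_\alpha/\partial v_j=-\psi(w_j/v_j)$. Hence $K_W(\mathbf v)=\min_{\mathbf w\in W}A_\alpha(\mathbf w\|\mathbf v)$ is convex. At $\mathbf v$ it is touched from above by the smooth function $A_\alpha(\pi^\alpha_{\mathbf v}W\|\cdot)$, so it is differentiable there with the same gradient. As $\Theta^{A_\alpha}(P)$ is the set of minimisers of $\sum_iK_{W_i}$, it is convex, and (1) and (P3) follow.

For a precise profile $X$, condition (1) has the unique solution

$$M(X)_j=\frac{m_\alpha(x_j)}{Z(X)},\qquad Z(X)=\sum_jm_\alpha(x_j).\tag{2}$$

Thus $\Theta^{A_\alpha}(P)$ is the image under $M$ of the set of minimisers of
$$E(X)=\sum_iA_\alpha(\mathbf w^{(i)}\|M(X))$$
on the compact set $W_1\times\dots\times W_n$. Both $M$ and $E$ are jointly continuous in $X$ and $\alpha$. This gives nonemptiness, compactness and the stated form of (P4). Principles (P1), (P2) and (P7) are immediate, and (P5) follows from $M(SX)=SM(X)$ and $E(SX)=E(X)$.

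For (P6), note that $M(X\oplus_cY)$ has conditionals $M(X)$ and $M(Y)$. If $\alpha=1$, then $E(X\oplus_cY)=cE(X)+(1-c)E(Y)$. If $\alpha\ne1$, substitution gives $E=n\psi(Z)/(\alpha-1)$, which is strictly monotone in $Z$, and $Z(X\oplus_cY)=cZ(X)+(1-c)Z(Y)$. In both cases $X\oplus_cY$ is optimal exactly when $X$ and $Y$ are. □

For the rest of this section, $\Delta$ is any merging operator satisfying (P1)–(P7). We use (P3) in the following form:

$$\text{any two of}\quad \mathbf v\in\Delta(P),\quad \mathbf v\in\Delta(Q),\quad \mathbf v\in\Delta(P,Q)\quad\text{imply the third.}\tag{3}$$

First we determine $\Delta$ on precise profiles.

**Lemma 3.2.** For every precise profile $X$, the set $\Delta(X)$ is a single point. There is a positive function $m$ on tuples of positive numbers such that this point is proportional to $(m(x_1),\dots,m(x_J))$. The function $m$ is continuous, symmetric and homogeneous of degree one. It satisfies $m(\mathbf 1)=1$ and is unchanged by repetition: $m(x,\dots,x)=m(x)$.

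*Proof.* The matrix $X\oplus X$ arises from $X$ by splitting and renaming, so $\Delta(X\oplus X)=\{\mathbf a\oplus\mathbf a:\mathbf a\in\Delta(X)\}$. By (P6), $\Delta(X)\times\Delta(X)$ equals its diagonal. Hence $\Delta(X)$ is a point, and by (P4) it depends continuously on $X$.

By (P1) and (P5), if one column is $t$ times another, then its merged probability is $t$ times that of the other. Given a tuple $x$, take any precise profile having $ax$ and $b\mathbf 1$ as two of its columns, where $a,b>0$. If their merged probabilities are $p$ and $q$, put

$$m(x)=\frac{p/a}{q/b}.$$

For two choices $X$ and $X'$, (P6) shows that the four corresponding probabilities in $\Delta(X\oplus X')$ are $tp,\ tq,\ (1-t)p',\ (1-t)q'$ for some $t$. Proportionality gives $tp/a=(1-t)p'/a'$ and $tq/b=(1-t)q'/b'$. So $m$ is well defined.

Applying the definition to $X\oplus\mathbf 1$, where $\mathbf 1$ is the one–column matrix, gives the formula for $\Delta(X)$. Continuity follows by using the columns $ax$, $b\mathbf 1$ and $\mathbf 1-ax-b\mathbf 1$ with fixed small $a,b$. Invariance under repetition follows from (P3). The remaining properties follow from the definition. □

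**Lemma 3.3.** There is $\alpha\in\mathbb R$ such that $m=m_\alpha$ on tuples of every length.

*Proof.* Write $\bar x$ for the arithmetic mean. If $m(x)=\bar x$ for all $x$, we are done. Otherwise fix $z$ with $m(z)=1$ and $\bar z\ne1$, and let $U$ be the open interval between $\bar z$ and $1/\bar z$.

Consider finitely many pairs $(x^p,y^p)$, with every $x^p$ of length $n$ and every $y^p$ of length $n'$, such that $\bar x^p-\bar y^p$ takes both signs. We claim that if two of the vectors

$$(m(x^p))_p,\qquad(m(y^p))_p,\qquad(m(x^p,y^p))_p$$

are proportional, then all three are. Choose $q_p>0$ with $\sum_pq_p\bar x^p=\sum_pq_p\bar y^p=1/(nn')$. Form the matrix with columns $q_p(\sigma x^p,\tau y^p)$, for all $p$ and all cyclic shifts $\sigma$ and $\tau$. Its rows sum to one. The claim follows from (3), applied to its first $n$ rows and its last $n'$ rows.

Let $s\in U$, and suppose that $n$ and $n'$ are multiples of the length of $z$. Take the pairs $(z,s\mathbf 1)$, $(\mathbf 1,sz)$ and $(\mathbf 1,s\mathbf 1)$, repeating $z$ as necessary. The numbers $\bar z-s$ and $1-s\bar z$ have opposite signs, so by the claim $m$ takes the same value on all three concatenations. Adding an arbitrary fourth pair $(x,y)$, we find that

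$$\text{any two of}\quad m(x)=1,\quad m(y)=s,\quad m(x,y)=m(\mathbf 1_n,s\mathbf 1_{n'})\quad\text{imply the third.}\tag{4}$$

By invariance under repetition, (4) holds for all lengths. Taking $s=1$ and using homogeneity, for every $t>0$,

$$\text{any two of}\quad m(x)=t,\quad m(y)=t,\quad m(x,y)=t\quad\text{imply the third.}\tag{5}$$

Taking $n=n'=1$ in (4) shows that $s\mapsto m(1,s)$ is injective on $U$. Its image $U'$ is therefore a neighbourhood of $1$.

For tuples of equal length, write $x\sim_tx'$ if $m(x,y)=m(x',y)=t$ for some $y$. In that case, (5) gives for every $y'$

$$m(x,y')=t\iff m(x,y',x',y)=t\iff m(x',y')=t.\tag{6}$$

Suppose that $y$ witnesses $x\sim_1x'$. Append to $y$ a tuple $s\mathbf 1$ of the same length as $(x,y)$, where $s\in U$. By (4), we obtain $x\sim_{m(1,s)}x'$. By homogeneity, $x\sim_tx'$ implies $x\sim_{tt'}x'$ for all $t'\in U'$. Iterating, we see that $\sim_t$ does not depend on $t$.

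Now take $t=m(x)$. By (5), and by (6) with $y'=(t)$, the relation holds exactly when $m(x')=t$. Using (6) again, we conclude that for every $y$

$$m(x,y)=m(x',y)\iff m(x)=m(x').$$

Consequently $m(x,y)=m(m(x)\mathbf 1,y)$, and $m$ is injective in each variable. By continuity, connectedness and symmetry, it is strictly monotone in the same direction in all variables. By homogeneity it is increasing.

The Kolmogorov–Nagumo theorem [12, 15] states that a continuous, symmetric, strictly increasing mean with $m(t\mathbf 1)=t$ and $m(x,y)=m(m(x)\mathbf 1,y)$ has the form $\varphi^{-1}(\frac1n\sum_i\varphi(x_i))$, with one continuous strictly monotone $\varphi$ for all $n$. The only homogeneous means of this form on $(0,\infty)$ are the $m_\alpha$ [10, Theorem 84]. □

From now on, $\alpha$ is the number given by Lemma 3.3. Second, we show that at any proposed result $\mathbf v$, each expert acts through one point of their knowledge set.

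**Lemma 3.4.** There is a continuous map $(\mathbf v,W)\mapsto\pi_{\mathbf v}W\in W$ with the following properties, where $V$ and $W$ are knowledge sets.

(i) $\mathbf v\in\Delta(W_1,\dots,W_n)$ if and only if $\sum_iF_{\mathbf v}(\pi_{\mathbf v}W_i)=0$.

(ii) $\pi_{S\mathbf v}SW=S\pi_{\mathbf v}W$ for every splitting or permutation $S$. If $\mathbf v\in W$, then $\pi_{\mathbf v}W=\mathbf v$.

(iii) If $\pi_{\mathbf v}W\in V\subseteq W$, then $\pi_{\mathbf v}V=\pi_{\mathbf v}W$.

(iv) If $V\subseteq W$ contains a neighbourhood in $W$ of $\pi_{\mathbf v}V$, then $\pi_{\mathbf v}W=\pi_{\mathbf v}V$.

(v) If $\mathbf u\in\mathbb D^J$ is uniform, $W\subseteq\mathbb D^J$ and $\mathbf b\in\mathbb D^J$, then $\pi_{\mathbf u\oplus\mathbf u}(W\oplus\mathbf b)=(\pi_{\mathbf u}W)\oplus\mathbf b$.

*Proof.* The case $J=1$ is trivial. For precise profiles, (i) follows from Lemmas 3.2 and 3.3.

If $F_{\mathbf v}(\mathbf w)=F_{\mathbf v}(\mathbf w')$, then all differences $w_j-w_j'$ have the same sign, so $\mathbf w=\mathbf w'$. By invariance of domain, $(\mathbf v,\mathbf w)\mapsto(\mathbf v,F_{\mathbf v}(\mathbf w))$ is a homeomorphism onto an open set. This set contains every $(\mathbf v,0)$. Hence, for large $N$, there is $\mathbf r$ with $F_{\mathbf v}(\mathbf w)+NF_{\mathbf v}(\mathbf r)=0$. With $N$ fixed, $\mathbf r$ is locally a continuous function of $(\mathbf v,\mathbf w)$. Let $R(\mathbf v,\mathbf w)$ be the profile of $N$ copies of $\mathbf r$, so that $\mathbf v\in\Delta(\mathbf w,R(\mathbf v,\mathbf w))$.

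Say that $\mathbf w\in W$ *represents* $W$ at $\mathbf v$ if $\mathbf v\in\Delta(W,R)\cap\Delta(\mathbf w,R)$ for some profile $R$. By (3), for every $P$, possibly empty, we then have

$$\mathbf v\in\Delta(W,P)\iff\mathbf v\in\Delta(W,P,\mathbf w,R)\iff\mathbf v\in\Delta(\mathbf w,P).\tag{7}$$

Taking $P=R(\mathbf v,\mathbf w)$ shows that a representative is unique. Together with (P4), it also shows that representation is preserved under limits of $(\mathbf v,W,\mathbf w)$. Further, $\mathbf w$ represents $W$ at $\mathbf v$ if and only if $S\mathbf w$ represents $SW$ at $S\mathbf v$. One direction is (P1) or (P5). For the other, apply (7) to $SW$ with $P=SR(\mathbf v,\mathbf w)$, and use the injectivity of $S$.

We now prove existence. Suppose first that $\mathbf v$ is uniform, and let $R$ list the other $J-1$ cyclic shifts of $W$. The set $\Delta(W,R)$ is nonempty, convex and invariant under cyclic shifts, so it contains $\mathbf v$. Bisect $W$ repeatedly, taking the coordinates in turn. By (P7), we can always keep a closed half $W'$ with $\mathbf v\in\Delta(W',R)$. These halves shrink to a point, which represents $W$ by (P4). Every rational $\mathbf v$ can be split into a uniform function, so existence follows for rational $\mathbf v$. It follows for all $\mathbf v$ by taking limits in the compact set $W$.

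Let $\pi_{\mathbf v}W$ be the representative. It is continuous by uniqueness, compactness and preservation under limits. Property (i) follows from (7). The first part of (ii) was shown above, and the second follows from (P2) and (i) with $n=1$.

For (iii), put $\mathbf w=\pi_{\mathbf v}W$ and $R=R(\mathbf v,\mathbf w)$. By (i), a knowledge set $W'$ satisfies $\mathbf v\in\Delta(W',R)$ exactly when $\pi_{\mathbf v}W'=\mathbf w$. If $H$ is a closed half–space with $\mathbf w$ in its interior, then (P7) gives $\pi_{\mathbf v}(W\cap H)=\mathbf w$, since the other part of $W$ does not contain $\mathbf w$. The set $V$ is an intersection of countably many such half–spaces. Cutting by them successively and passing to the limit proves (iii).

For (iv), put $\mathbf w=\pi_{\mathbf v}V$ and $W_t=\mathbf w+t(W-\mathbf w)$, $0\le t\le1$. The set of $t$ with $\pi_{\mathbf v}W_t=\mathbf w$ is closed and contains $0$. If $t'$ is near such a $t$, then $\pi_{\mathbf v}W_{t'}\in V$ by continuity, and (iii) gives
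$$\pi_{\mathbf v}W_{t'}=\pi_{\mathbf v}(W_{t'}\cap V)=\mathbf w.$$
So the set is also open in $[0,1]$, and it contains $1$.

For (v), write the left side as $\mathbf w\oplus\mathbf b$. The group generated by exchanging the two blocks and by cyclically shifting both blocks together is transitive on the atoms. Let $R$ list the images of $\mathbf w\oplus\mathbf b$ under its nonidentity elements. By symmetry $\mathbf u\oplus\mathbf u\in\Delta(\mathbf w\oplus\mathbf b,R)$, and by (7) also $\mathbf u\oplus\mathbf u\in\Delta(W\oplus\mathbf b,R)$. Every expert here gives each block probability $\frac12$. If $R'$ lists the first conditionals of the members of $R$, then (P6) gives $\mathbf u\in\Delta(W,R')\cap\Delta(\mathbf w,R')$. Hence $\mathbf w=\pi_{\mathbf u}W$. □

Third, we show that $\pi$ is the projection for some $f$–divergence. We cannot yet assume that $f$ is differentiable.

**Lemma 3.5.** There is a strictly increasing function $g:(0,\infty)\to\mathbb R$ such that, with $f(x)=\int_1^xg$, the point $\pi_{\mathbf v}W$ is always the unique minimiser on $W$ of

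$$\Phi_{\mathbf v}(\mathbf w)=\sum_jv_jf(w_j/v_j).$$

*Proof.* Until the last paragraph, the base point is the uniform function $\mathbf u$ of the appropriate dimension, and we omit it. We call $Jw_1,\dots,Jw_J$ the *ratios* of $\mathbf w\in\mathbb D^J$.

Let $T=\{\mathbf d\in\mathbb R^J:\sum_jd_j=0\}$. Call $\mathbf d\in T$ *improving* at $\mathbf w$ if $\pi[\mathbf w,\mathbf w+\epsilon\mathbf d]\ne\mathbf w$, where $\epsilon>0$ and the segment lies in $\mathbb D^J$. By (iii) and (iv), this does not depend on $\epsilon$. By continuity, the improving directions at $\mathbf w$ form an open subset of $T$. We note three facts.

(a) If $\mathbf w\ne\mathbf u$, then $\mathbf w-\mathbf u$ is not improving at $\mathbf w$. Otherwise, with $\mathbf w'=\mathbf w+\epsilon(\mathbf w-\mathbf u)$, (iv) and (ii) would give $\pi[\mathbf w,\mathbf w']=\pi[\mathbf u,\mathbf w']=\mathbf u$, which is impossible.

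(b) If $w_j<w_k$, then $\mathbf e_j-\mathbf e_k$ is improving at $\mathbf w$, where the $\mathbf e_j$ are the coordinate vectors. Indeed, by (ii), $\pi$ selects the midpoint of the segment joining $\mathbf w$ to its image under the transposition of $j$ and $k$.

(c) If $\mathbf d$ is improving at $\mathbf w$, and $S$ splits all atoms into the same number of equal parts, then $S\mathbf d$ is improving at $S\mathbf w$. Also, for $\mathbf b\in\mathbb D^J$, the direction $(\mathbf d,0)$ is improving at $\mathbf w\oplus\mathbf b$, and $(0,\mathbf d)$ is improving at $\mathbf b\oplus\mathbf w$. This follows from (ii) and (v).

*Step 1. For each $\mathbf w\ne\mathbf u$ there is a vector $\mathbf p$, with $p_j=p_k$ whenever $w_j=w_k$, such that $\mathbf p\cdot\mathbf d<0$ for every $\mathbf d$ improving at $\mathbf w$.*

We use Debreu's theorem [8] in the following form. Let $C$ be a closed convex cone in a Euclidean space, and suppose that $C$ is not a linear subspace. Let $\zeta$ be a continuous map from the unit vectors of $C$ to that space, with $\mathbf p\cdot\zeta(\mathbf p)\le0$ for all $\mathbf p$. Then some $\mathbf p$ satisfies $\mathbf q\cdot\zeta(\mathbf p)\le0$ for all $\mathbf q\in C$.

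Let $T_0\subseteq T$ consist of the vectors fixed by every permutation that fixes $\mathbf w$, and let $C=\{\mathbf p\in T_0:\mathbf p\cdot(\mathbf w-\mathbf u)\ge0\}$. Fix a small $\rho>0$. For unit $\mathbf p\in C$, put

$$B_{\mathbf p}=\{\mathbf w+\mathbf d:\mathbf d\in T,\ |\mathbf d|\le\rho,\ \mathbf p\cdot\mathbf d\ge0\},\qquad\zeta(\mathbf p)=\mathbf w-\pi B_{\mathbf p}.$$

By (ii), $\zeta(\mathbf p)\in T_0$, so Debreu's theorem applies in $T_0$. It gives $\mathbf p$ with $\pi B_{\mathbf p}=\mathbf w+s(\mathbf w-\mathbf u)$ and $s\ge0$. By (iii) and (a), $s=0$. By (iii) again, no $\mathbf d$ with $\mathbf p\cdot\mathbf d\ge0$ is improving.

*Step 2. For each finite family $\mathcal F$ of nonuniform probability functions, of any dimensions, there is $g_{\mathcal F}:(0,\infty)\to\mathbb R$ such that*

$$\sum_jg_{\mathcal F}(Jw_j)\,d_j<0\quad\text{whenever }\mathbf d\text{ is improving at }\mathbf w\in\mathcal F\cap\mathbb D^J.\tag{8}$$

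Split the members equally until they have a common dimension. Repeat members until their number is a power of two, and join them in pairs by $\oplus$ until one function remains. These operations preserve ratios. Apply Step 1 to the result, and read $\mathbf p$ as a function of the ratio, extended arbitrarily to $(0,\infty)$. Then (c) gives (8).

*Step 3. There is a strictly increasing $g$ such that*

$$\sum_jg(Jw_j)\,d_j\le0\quad\text{whenever }\mathbf d\text{ is improving at }\mathbf w\in\mathbb D^J.\tag{9}$$

Given $0<a<b$ and $c>0$, choose $\mathbf w$ whose first three ratios are $a,b,c$. By (b) and openness, there is $\eta>0$ such that both directions $\mathbf e_1-\mathbf e_2\pm\eta(\mathbf e_3-\mathbf e_1)$ are improving at $\mathbf w$. Thus, for every $\mathcal F$ containing $\mathbf w$,

$$\eta\,|g_{\mathcal F}(c)-g_{\mathcal F}(a)|<g_{\mathcal F}(b)-g_{\mathcal F}(a),\tag{10}$$

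where $\eta$ does not depend on $\mathcal F$. Inequality (8) is preserved by increasing affine changes of $g_{\mathcal F}$. For all sufficiently large $\mathcal F$, we may therefore arrange that $g_{\mathcal F}(1)=0$ and $g_{\mathcal F}(2)=1$.

Order the families by inclusion. By Tychonoff's theorem, the net $(g_{\mathcal F})$ has a pointwise cluster point $g$ with values in $[-\infty,\infty]$. Inequality (10) with $(a,b)=(1,2)$ shows that $g$ is finite. With $c=1$ and $c=2$ it shows that $g(a)<g(b)$, because $g(a)$ cannot equal both $0$ and $1$. Passing to the limit in (8) gives (9) for nonuniform $\mathbf w$. For uniform $\mathbf w$ the sum in (9) is zero.

*Step 4. The projection minimises $\Phi$.* The function $\Phi_{\mathbf v}$ is strictly convex, and $(g(w_j/v_j))_j$ is a subgradient at $\mathbf w$. Let $\mathbf w=\pi W$, and suppose that $\Phi(\mathbf w^*)<\Phi(\mathbf w)$ for some $\mathbf w^*\in W$. Choose $\mathbf q$ strictly between them with $\Phi(\mathbf q)>\Phi(\mathbf w^*)$. Then $\sum_jg(Jq_j)(w_j^*-q_j)<0$, and so $\sum_jg(Jq_j)(w_j-q_j)>0$. But $\pi[\mathbf q,\mathbf w]=\mathbf w$ by (iii), so $\mathbf w-\mathbf q$ is improving at $\mathbf q$. This contradicts (9).

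The lemma thus holds for uniform $\mathbf v$. It extends to rational $\mathbf v$ by (ii), since $\Phi_{S\mathbf v}(S\mathbf w)=\Phi_{\mathbf v}(\mathbf w)$, and to all $\mathbf v$ by continuity. □

So far nothing connects the function $g$ with the number $\alpha$. Our last lemma does this. It shows that a mismatch between them would make some merged set nonconvex. Let $G$ be the set of continuity points of $g$, whose complement is countable.

**Lemma 3.6.** If $x,y\in G^n$ and $m_\alpha(x)=m_\alpha(y)=1$, then

$$\sum_{l=1}^nx_l\big(g(x_l)-g(y_l)\big)\ge0.$$

*Proof.* Suppose not. Then for some small $t\in(0,1)$ the expression

$$L(x',y')=\sum_l\big(g(x'_l)-g(y'_l)\big)(ty_l-x_l)$$

is positive at $(x',y')=(x,y)$. As the entries of $x$ and $y$ lie in $G$, it is positive on an open neighbourhood $O$ of $(x,y)$.

Let $\sigma$ be the cyclic shift of $n$ entries. For small $\epsilon>0$, put $\kappa=1-\epsilon\sum_l(x_l+ty_l)$ and

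$$\mathbf w^{(i)}=(\epsilon\,\sigma^ix,\ \epsilon t\,\sigma^iy,\ \kappa)\in\mathbb D^{2n+1},\qquad1\le i\le n.$$

By Lemmas 3.2 and 3.3, this precise profile merges to

$$\mathbf v=\frac1Z(\epsilon\mathbf 1,\ \epsilon t\mathbf 1,\ \kappa),\qquad Z=n\epsilon(1+t)+\kappa.$$

Since $Z\to1$ as $\epsilon\to0$, we can fix $\epsilon$ with $(Zx,Zy)\in O$. Let $\tau$ exchange the two blocks of $n$ atoms, and let $W_i$ be the segment $[\mathbf w^{(i)},\tau\mathbf w^{(i)}]$.

For $\mathbf v'$ near $\mathbf v$ we have

$$\sum_jg\big(w^{(i)}_j/v'_j\big)\big(\tau\mathbf w^{(i)}-\mathbf w^{(i)}\big)_j=\epsilon L(x',y')>0.$$

Here $x'$ and $y'$ list the quotients $w^{(i)}_j/v'_j$ in the two blocks, with the shift undone, so $(x',y')$ is near $(Zx,Zy)$. By Lemma 3.5 and the subgradient inequality, $\pi_{\mathbf v'}W_i=\mathbf w^{(i)}$ for all $i$ and all $\mathbf v'$ near $\mathbf v$.

By Lemma 3.4(i), such a $\mathbf v'$ belongs to $\Delta(W_1,\dots,W_n)$ if and only if $\mathbf v'=\mathbf v$. A convex set with an isolated point is a singleton, so $\Delta(W_1,\dots,W_n)=\{\mathbf v\}$. Every $W_i$ is invariant under $\tau$, so (P1) gives $\tau\mathbf v=\mathbf v$. This means that $t=1$, a contradiction. □

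## 4. PROOF OF THEOREM 1.1

Sufficiency is Lemma 3.1. For necessity, let $\Delta$ satisfy (P1)–(P7), and take $\alpha$, $g$ and $G$ from Section 3.

The monotone function $g$ is differentiable at some point $b$, which lies in $G$. Put $c=bg'(b)/\psi'(b)$ and, for small $h$, $b_h=\psi^{-1}(\psi(b)-h)$. Let $s,s'\in G$ be such that $h=\psi(s')-\psi(s)$ is small and $b_h\in G$. Then

$$\psi(s)+\psi(b)=\psi(s')+\psi(b_h).$$

We can append the same entries from $G$ to $(s,b)$ and to $(s',b_h)$ so that both $\psi$–sums become zero. Indeed, the range of $\psi$ is an open interval containing $0$, and $\psi(G)$ omits only countably many of its points. For large $N$, the $N$–tuples from this interval with the required sum form a nonempty open part of a hyperplane, and almost all of them lie in $\psi(G)^N$.

The two completed tuples have $m_\alpha$–mean one. In Lemma 3.6 the appended entries contribute nothing, and we obtain

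$$s\big(g(s')-g(s)\big)\le b\big(g(b)-g(b_h)\big)=ch+o(|h|).\tag{11}$$

Here $h$ may have either sign, and the error term depends only on $h$.

Let $p,q\in G$ be distinct, in either order, and take a fine monotone sequence $p=s_0,s_1,\dots,s_k=q$ with $k\ge2$. For almost every choice of the intermediate points, (11) applies to each consecutive pair. Dividing by $s$, summing, and letting the mesh tend to zero gives

$$g(q)-g(p)\le c\int_p^q\frac{\psi'(s)}s\,\mathrm ds=c\int_p^qs^{\alpha-2}\,\mathrm ds.$$

Exchanging $p$ and $q$ gives equality. Hence $g-cf_\alpha'$ is constant on the dense set $G$, and by monotonicity it is constant everywhere. Since $g$ is strictly increasing, $c>0$.

It follows that $f-cf_\alpha$ is a multiple of $x-1$. Such a term contributes nothing to $\Phi_{\mathbf v}$, so $\Phi_{\mathbf v}(\mathbf w)=cA_\alpha(\mathbf w\|\mathbf v)$ and $\pi_{\mathbf v}=\pi^\alpha_{\mathbf v}$. Comparing Lemma 3.4(i) with (1), we conclude that

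$$\Delta=\Theta^{A_\alpha}.$$

Next, merge $(\frac12,\frac16,\frac13)$ with $(\frac12,\frac13,\frac16)$. By (2), the first coordinate of the result is $1/(1+4m_\alpha(\frac16,\frac13))$. This is strictly decreasing in $\alpha$, which proves that $\alpha$ is unique. It equals $\frac12$ only for $\alpha=1$, so (U) forces $\alpha=1$. Conversely, every point of $\Theta^{A_1}(P)$ is an arithmetic mean of points $\mathbf w^{(i)}\in W_i$, so (U) holds. This proves Part 1.

For Part 2, let two experts have conditionals $(\frac13,\frac23)$ and $(\frac23,\frac13)$ on an event to which they give probabilities $c_1\ne c_2$. These conditionals merge to the uniform function, so (L) requires $m_\alpha(c_1,2c_2)=m_\alpha(2c_1,c_2)$. For $\alpha\ne0$ this reads $(2^\alpha-1)(c_1^\alpha-c_2^\alpha)=0$, which is false.

For $\alpha=0$, join precise profiles $X$ and $Y$ using $\oplus_{c_i}$ in row $i$. The geometric mean is multiplicative, so the merged point has conditionals $M(X)$ and $M(Y)$, and the value of $Z$ is

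$$m_0(c_1,\dots,c_n)\,Z(X)+m_0(1-c_1,\dots,1-c_n)\,Z(Y).$$

As $E=-n\log Z$, the joined profile is optimal exactly when $X$ and $Y$ are. Hence (L) holds, and the proof is complete. □

Finally, we note that the characterisation carries over to experts with positive real weights, as in [3]. Assume that only the proportions of the weights matter, and that experts with the same knowledge set may be combined by adding their weights. Read (P1)–(P7) for weighted profiles, allowing the weights to vary in (P4). Lemma 3.1 then holds with weighted sums and means. Conversely, Theorem 1.1 gives $\Delta=\Theta^{A_\alpha}$ for rational weights.

For arbitrary weights, let $\mathbf v\in\Theta^{A_\alpha}(P)$. Then $\Theta^{A_\alpha}(P,\mathbf v)=\{\mathbf v\}$, so rational approximation and (P4) give $\mathbf v\in\Delta(P,\mathbf v)$. By (3), $\mathbf v\in\Delta(P)$. For the reverse inclusion, let $\mathbf v\in\Delta(P)$, where $P$ has weights $\lambda_i$. As in Lemma 3.4, choose a precise expert $\mathbf r$ of weight $N$ with

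$$\sum_i\lambda_iF_{\mathbf v}(\pi^\alpha_{\mathbf v}W_i)+NF_{\mathbf v}(\mathbf r)=0.$$

Then $\mathbf v\in\Theta^{A_\alpha}(P,\mathbf r)\subseteq\Delta(P,\mathbf r)$, and (3) gives $\mathbf r=\mathbf v$. The first sum therefore vanishes, and $\mathbf v\in\Theta^{A_\alpha}(P)$.
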